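# Learning from Finitely Many Failures: The Price of Never Losing to Success Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with binary rewards, a suitably tuned contrastive term improves on success conditioning when both losses are minimized over the population. Success conditioning, however, attains its population value in expectation from any number of successes. We ask whether failures can be used without ever falling below this value, on any bandit and at any sample size. The standard hinge objectives cannot do so for any positive margin and SFT weight. Without access to the base policy, such an improvement exists exactly when there are at least three successes and one failure. We then construct a tuning-free rule whose mean policy always stochastically dominates success conditioning, and we prove that it is minimax optimal among rules of its kind. With $n$ rollouts, $K$ actions, and an optimal action of base probability at least $1/C$, where $3\le C\le\min\{K,n\}$, the optimal regret is
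$$\Theta\Big(\min\Big\{1,\ \sqrt{\tfrac{CK}{n\ln K}}+\tfrac{CK}{n}\Big\}\Big).$$
Unconstrained pessimistic learners have regret $\tilde O(\sqrt{C/n})$, so the guarantee costs a factor of nearly $K$ in samples.

## 1 Introduction

Success conditioning fine-tunes a policy on its own successful rollouts, and it never lowers the value of the base policy (Russo, 2026). Sarangi and Sinha (2026) showed that the discarded failures are useful too. They add a pairwise hinge on success–failure pairs to the supervised fine-tuning (SFT) loss. In a bandit, for a large margin and SFT weight, their population minimizer is at least as good as success conditioning, and usually strictly better.

Training uses only a few rollouts per prompt, and this affects the two methods differently. The empirical distribution of the successes is an unbiased estimate of the success-conditioned policy, and value is linear in the policy. Success conditioning therefore loses nothing in expectation to sampling. A contrastive minimizer is a nonlinear function of the data and has no such protection. This leads to our question: *can a learner use finitely many failures without ever losing to success conditioning, and how fast can such a learner approach the optimal policy?*

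### 1.1 Our Contributions

Call a rule *value-safe* if its expected value is never below that of success conditioning. Call it *safe* if the comparison holds in the sense of stochastic dominance. It is *reference-free* if it does not use the base probabilities. Section 2 gives the definitions.

**(1) The population guarantee does not survive sampling -** With at least two successes and one failure, neither the unweighted nor the reweighted hinge is value-safe, for any positive hyperparameters. An exact formula for the large-margin gain shows that sampling can reverse its sign at the same order of magnitude.

**(2) The least data from which failures help -** A reference-free value-safe rule can strictly improve on success conditioning if and only if it has at least three successes and one failure.

**(3) An optimal safe rule -** We give a safe, reference-free rule and a lower bound that matches its regret up to an absolute constant. For $n\ge CK\ln K$, access to the base policy does not improve the rate.

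**(4) Safety rules out the rates of pessimism -** Polynomial dependence on $K$ remains necessary even for rules that are only value-safe and know the base policy.

### 1.2 Related Work

**Success conditioning and contrastive losses.** The closest result is Theorem 3.2 of Sarangi and Sinha (2026), which concerns population minimizers. We apply their large-margin closed form to empirical distributions. Russo (2026) bounds the value lost by fitting the success-conditioned policy inexactly. Lee et al. (2026) compare finite-sample error bounds for pairwise and pointwise reward regression. We know of no earlier study of exact dominance over success conditioning at a fixed sample size.

**Pessimism and safe improvement.** In our setting, the lower-confidence-bound rule has regret $O(\sqrt{C\ln(nK)/n})$ (Rashidinejad et al., 2021, Theorem 1). Safe policy improvement compares with the behavior policy, with high probability and up to a slack (Laroche et al., 2019). Our baseline depends on the unknown rewards, and our comparison is in expectation with no slack.

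**Techniques.** Schlag (1998) and Börgers et al. (2004) study updates that are affine in the payoff and raise the expected payoff in every bandit. Our safety proof rests on their principle. Our update is a Prod rule with action-dependent rates (Gaillard et al., 2014), of the linearized mirror-descent form used by Zimmert and Marinov (2024). The new parts are the choice of rates and the potential used to analyze them. One of our lower bounds uses moment matching, as in Wu and Yang (2019).

## 2 Preliminaries

We write $\lesssim$ and $O(\cdot)$ for bounds with absolute constants, and $e_a$ for the point mass at $a$.

**Bandits -** Tabular objectives decouple across contexts, so we fix one context. A bandit on $K\ge2$ actions consists of a full-support base policy $\pi_0$ and success probabilities $Q\in[0,1]^K$. A policy $\pi$ has value $V_\pi=\langle\pi,Q\rangle$, and we assume $V_0:=V_{\pi_0}\in(0,1)$. The success- and failure-conditioned policies are
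$$p_a=\frac{\pi_0(a)Q_a}{V_0},\qquad q_a=\frac{\pi_0(a)(1-Q_a)}{1-V_0}.$$

**Samples and rules -** The learner sees $n$ independent rollouts, each an action drawn from $\pi_0$ together with its binary outcome. Given that there are $m$ successes and $k=n-m$ failures, their actions are independent draws from $p$ and $q$ respectively. Let $\hat p,\hat q$ be their empirical distributions.

A *rule* is a possibly randomized map from the sample and $\pi_0$ to a policy $\hat\pi$. It is *reference-free* if it ignores $\pi_0$. Its *mean policy* at $(m,k)$ is $\bar\pi=\mathbb E[\hat\pi\mid m]$. Success conditioning outputs $\hat p$, whose mean is $p$ for every $m\ge1$.

**Definition 2.1 (Safe rules).** A rule is *value-safe* at $(m,k)$ if $V_{\bar\pi}\ge V_p$ on every $K$-action bandit. It is *safe* at $(m,k)$ if, on every such bandit,
$$\bar\pi(\{a:Q_a>\eta\})\ge p(\{a:Q_a>\eta\})\quad\text{for all }\eta.$$
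A rule on $n$ rollouts has either property if it has it at $(m,n-m)$ for every $m\ge1$.

Integrating over $\eta$ shows that safe rules are value-safe. In retrieval terms, a safe rule never lowers the chance of sampling a relevant document, whatever the relevance threshold. The large-margin population policy of Sarangi and Sinha satisfies these inequalities, because its ratio to $p$ increases with $Q$.

**Regret -** Let $\mathcal R(\hat\pi)$ be the supremum of $\max_aQ_a-\mathbb EV_{\hat\pi}$ over the $K$-action bandits in which some optimal action has base probability at least $1/C$. Safety is required on all bandits, whether or not they satisfy this coverage condition.

**Empirical contrastive policies -** For $\lambda,\delta>0$, consider
$$\sum_{a,b}\hat p_a\hat q_b\,[\delta+u_b-u_a]_+-\lambda\sum_a\hat p_a\ln\pi_a,\tag{1}$$
with $u=\ln\pi$ (unweighted) or $u=\ln(\pi/\pi_0)$ (reweighted). Sending the mass outside $\hat A=\operatorname{supp}\hat p$ to zero lowers the second term and removes the hinges with $b\notin\hat A$. As in Sarangi and Sinha, the learned policy is therefore the unique minimizer of (1) with the policy and both sums restricted to $\hat A$.

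## 3 Main results

We first examine the hinge objectives, then determine when any safe improvement exists, and finally find the optimal rate. All proofs are in Appendix B.

### 3.1 The empirical hinge policies can be worse than success conditioning

**Theorem 3.1.** *Let $m\ge2$ and $k\ge1$. The following hold for both versions of (1).*

1. *For all $\lambda,\delta>0$ there is a two-action bandit with $V_{\bar\pi}<V_p$.*
2. *If $\lambda\ge2m$ and $\delta\ge\ln(3m\max\pi_0/\min\pi_0)$, then*
$$V_{\bar\pi}-V_p=\frac1\lambda\sum_bq_b\big(1-(1-p_b)^{m-1}\big)(V_p-Q_b).\tag{2}$$
3. *Let one action have base probability $1/2$ and quality $2/3$, and let $J\ge4m$ equally likely actions of quality $1/3$ share the rest. For $\lambda,\delta$ as in item 2, the population minimizer gains $1/(9\lambda)$ over $V_p$, whereas $V_{\bar\pi}-V_p\le-1/(81\lambda)$.*

Formula (2) explains the reversal. A failure counts only if its action also appears among the successes, so the penalty falls mainly on frequent actions. When the base policy is aligned with the rewards, those are the good actions. Collecting more failures does not help, since (2) does not involve $k$.

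### 3.2 Three successes and one failure are necessary and sufficient

**Theorem 3.2.** *If $m\le2$ or $k=0$, every reference-free rule that is value-safe at $(m,k)$ has $\bar\pi=p$ on every bandit. If $m\ge3$ and $k\ge1$, some reference-free safe rule has $V_{\bar\pi}>V_p$ whenever $Q$ takes two distinct positive values.*

The improving rule uses the first three successes and the first failure. If the successes are $a,a,b$ in some order, with $a\ne b$, and the failure is $b$, it outputs $e_a$. Otherwise it outputs the empirical distribution of the three successes.

### 3.3 A safe rule that approaches the optimal policy

The *transfer rule* starts from success conditioning on half of the data and uses the other half to move probability between actions.

1. Let $S_a$ count the successes of $a$ in the first $\lceil n/2\rceil$ rollouts. If there are none, output $\hat p$ (any policy if $m=0$). Otherwise set $w=x:=S/\sum_aS_a$.

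2. Let $N_a$ count the occurrences of $a$ in the other $T=\lfloor n/2\rfloor$ rollouts, whose outcomes are initially *unread*. An action is *active* if $w_a>0$ and it has an unread outcome. For $N_a\ge1$, put
$$\nu_a=\frac{N_a}{12},\qquad\ell(y)=\ln\frac{16}{y+1/K},\qquad\tau_a(y)=\frac{16}{\nu_a}+\frac{16}{\sqrt{\nu_a\ell(y)}}.$$

3. Repeat the following $T$ times, then output $w$. With sums over active actions, and $h_a=0$ for inactive ones, compute
$$M=\sum_aw_a,\quad Z=\sum_a\int_0^{w_a}\tau_a(y)\,dy,\quad\theta_a=\tau_a(w_a)+\frac Z{4M},\quad h_a=\frac{w_a}{\theta_a},\quad H=\sum_ah_a.$$
Select each active action $I$ with probability $\nu_I/T$, and do nothing with the remaining probability. Read the next outcome of $I$. If it is a success, set
$$w\leftarrow w+\frac{h_I}{\nu_I}\Big(e_I-\frac hH\Big).\tag{3}$$

Failures enter through $N_a$. Dividing by $\nu_I$ makes the expected transfer between two actions proportional to the difference of their qualities, however unequal their frequencies.

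**Theorem 3.3.** *The transfer rule is reference-free and safe. If $3\le C\le\min\{K,n\}$, then*
$$\mathcal R(\hat\pi)\lesssim\sqrt{\frac{CK}{n\ln K}}+\frac{CK}n.$$

The rule does not need to know $C$. The choice $C=K$ covers every base policy that is aligned with the rewards, since its most likely action can be taken to be optimal.

### 3.4 No safe rule is faster

**Theorem 3.4.** *Let $3\le C\le\min\{K,n\}$.*

1. *Every safe rule has $\mathcal R\gtrsim\min\{1/\ln K,\ \sqrt{CK/(n\ln K)}\}$.*
2. *Every safe reference-free rule has $\mathcal R\gtrsim\min\{1,CK/n\}$.*
3. *Every value-safe reference-free rule has $\mathcal R\gtrsim\min\{1,CK/n\}/\ln^2(nK)$.*
4. *Every value-safe rule has $\mathcal R\gtrsim\min\{1,C^2K/n^2\}$.*

Use item 1 when $n\ge CK\ln K$ and item 2 otherwise. Together with Theorem 3.3, this gives the exact rate.

**Corollary 3.5.** *For $3\le C\le\min\{K,n\}$, the minimax regret of safe reference-free rules is*
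$$\Theta\Big(\min\Big\{1,\ \sqrt{\frac{CK}{n\ln K}}+\frac{CK}n\Big\}\Big).$$
*For $n\ge CK\ln K$, the same rate holds for safe rules that know $\pi_0$.*

A small regret $\varepsilon$ thus takes $\Theta\big(CK/(\varepsilon^2\ln K)+CK/\varepsilon\big)$ rollouts, against $\tilde O(C/\varepsilon^2)$ for pessimism. A pessimistic learner discards rarely seen actions. A safe learner cannot, because any one of them might be the best action, and success conditioning would have kept it.

## 4 Conclusion

Failures can improve on success conditioning without ever hurting it in expectation, starting from three successes and one failure. The empirical hinge objectives do not have this property. The transfer rule does, and it attains the optimal rate among safe reference-free rules. That rate shows that never losing to success conditioning is incompatible with sample complexity governed by coverage alone.

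## References

- T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- R. Laroche, P. Trichelair, R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.
- J. Lee et al. Pointwise or pairwise: When do pairwise losses help reward learning, provably? arXiv:2609.37209, 2026.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021, 2021.
- D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.
- S. Sarangi, G. Sinha. Learning from failures: When contrastive post-training beats success conditioning. arXiv:2611.39411, 2026.
- K. Schlag. Why imitate, and if so, how? *Journal of Economic Theory*, 1998.
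- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
- J. Zimmert, T. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

## A Limitations

**Setting.** The results concern tabular bandits, and safety is an average over the sample. We do not treat shared parameters or MDPs. The constants in the transfer rule were chosen for the proof, and we report no experiments.

**Sharpness.** The rate is sharp for stochastic dominance and $C\le K$. For value safety alone, a gap remains between Theorem 3.3 and items 3–4 of Theorem 3.4. For $C>K$, our upper bound holds with the additional term $K^{1/8}C^{3/4}\sqrt{\ln K/n}$, which we do not claim is optimal.

## B Proofs of technical results

### B.1 Proof of Theorem 3.1

*Item 1.* Take actions $a,b$ with $\pi_0(b)=\varepsilon$. Then
$$V_{\bar\pi}-V_p=(\bar\pi_b-p_b)(Q_b-Q_a),$$
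and $\bar\pi_b-p_b$ is continuous in $Q$. It suffices to show that $\bar\pi_b\ne p_b=\varepsilon$ at $Q\equiv1/2$, since we can then move $Q_b$ slightly in the unfavorable direction.

If $\hat p_b\in\{0,1\}$, then $\hat\pi=\hat p$. Otherwise (1) is strictly convex in $g=u_b-u_a$, and its SFT part is stationary at $\pi=\hat p$. Its hinge part is, up to a constant,
$$\hat p_b\hat q_a[\delta-g]_++\hat p_a\hat q_b[\delta+g]_+.$$

For the reweighted loss and small $\varepsilon$, we have $g>\delta$ at $\pi=\hat p$, so the derivative there is $\hat p_a\hat q_b$. Hence $\hat\pi_b\le\hat p_b$ always, strictly so when $0<\hat p_b<1$ and $\hat q_b>0$. That event has positive probability, so $\bar\pi_b<\varepsilon$.

For the unweighted loss, suppose that $b$ occurs exactly once in the sample, as a success. At $\pi=\hat p$ we have $g=-\ln(m-1)<\delta$, and the derivative is $-1/m$. So $\hat\pi_b=\gamma$ for some $\gamma>1/m$ independent of $\varepsilon$. Thus $\bar\pi_b\ge m\varepsilon(1-\varepsilon)^{n-1}\gamma>\varepsilon$ for small $\varepsilon$.

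*Item 2.* We follow the large-margin argument of Sarangi and Sinha. Replacing each hinge by its argument bounds the restricted loss from below by a constant minus $\lambda\sum_{a\in\hat A}\pi^\lambda_a\ln\pi_a$, where
$$\pi^\lambda_a=\hat p_a+\frac{\hat q(\hat A)\hat p_a-\hat q_a}\lambda.$$
Since $\hat p_a\ge1/m$ and $\lambda\ge2m$, we have $\pi^\lambda_a/\hat p_a\in[1/2,3/2]$. So $\pi^\lambda$ is a policy, and it minimizes the lower bound. Its score differences are at most $\delta$, so the bound is attained and $\hat\pi=\pi^\lambda$. Therefore
$$V_{\hat\pi}-V_{\hat p}=\frac1\lambda\sum_b\hat q_b\mathbf 1\{b\in\hat A\}(V_{\hat p}-Q_b).$$

Let $X_1,\dots,X_m$ be the successes. By exchangeability, we may replace $V_{\hat p}$ by $Q_{X_1}$ when taking expectations. The factor $Q_{X_1}-Q_b$ vanishes when $X_1=b$, so we may also replace $\hat A$ by $\{X_2,\dots,X_m\}$. The three factors are now independent, which gives (2).

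*Item 3.* Here $V_p=5/9$, and the good action has $p$-mass $2/3$ and $q$-mass $1/3$. The argument above, applied to $(p,q)$, gives the population minimizer $p+(p-q)/\lambda$. Its gain is $(V_p-V_q)/\lambda=1/(9\lambda)$. By (2),
$$\lambda(V_{\bar\pi}-V_p)=-\tfrac1{27}\big(1-3^{1-m}\big)+\tfrac4{27}\big(1-(1-\tfrac1{3J})^{m-1}\big)\le-\tfrac2{81}+\tfrac1{81}.\qquad\square$$

### B.2 Proof of Theorem 3.2

*Necessity.* In this proof, $S$ and $F$ are the success and failure count vectors of the whole sample. Put $D=\mathbb E[\hat\pi\mid S,F]-S/m$. This function does not depend on the bandit, and its coordinates sum to zero.

Fix a full-support $q$ and $\vartheta\in(0,\infty)^K$. For $\varepsilon>0$, take
$$Q_a=\frac{\varepsilon\vartheta_a}{1+\varepsilon\vartheta_a},\qquad\pi_0(a)\propto q_a(1+\varepsilon\vartheta_a).$$
This bandit has failure law $q$ and success law proportional to $q_a\vartheta_a$. Dividing the value-safety inequality by $\varepsilon$ and letting $\varepsilon\to0$ gives
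$$\Gamma(\vartheta):=\mathbb E_q\Big[\langle D,\vartheta\rangle\prod_a\vartheta_a^{S_a}\Big]\ge0,$$
where $\mathbb E_q$ draws both successes and failures from $q$. At $\vartheta=\mathbf 1+te_a$ this reads $t\,\mathbb E_q[(1+t)^{S_a}D_a]\ge0$, for $t$ of either sign. Hence
$$\mathbb E_qD_a=0,\qquad\mathbb E_q[S_aD_a]\ge0.\tag{4}$$
If $k=0$, the first identity says that the mean policy equals the success law, as claimed.

Let $m\le2$. We have $D_a\ge0$ when $S_a=0$ and $D_a\le0$ when $S_a=m$, so $(S_a-m/2)D_a\le0$ pointwise. By (4), $D_a=0$ whenever $S_a\in\{0,m\}$. This settles $m=1$.

For $m=2$, only $S=e_a+e_b$ with $a<b$ remains, and there $\mathbb E_q[D\mid S]=c_{ab}(e_a-e_b)$ for a scalar $c_{ab}$. Thus
$$\Gamma(\vartheta)=\sum_{a<b}2q_aq_bc_{ab}\,\vartheta_a\vartheta_b(\vartheta_a-\vartheta_b).$$
Send all coordinates except $\vartheta_a,\vartheta_b$ to zero. Since $\vartheta_a-\vartheta_b$ can have either sign, $c_{ab}=0$. So $\mathbb E[D\mid S]=0$ under every full-support failure law, and $\bar\pi=p$. In all cases, continuity extends the conclusion to laws without full support.

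*Sufficiency.* The pattern in Section 3.2 has probability $3p_a^2p_bq_b$ and moves mass $1/3$ from $b$ to $a$. Since $p_aq_b-p_bq_a=\pi_0(a)\pi_0(b)(Q_a-Q_b)/(V_0(1-V_0))$,
$$\bar\pi=p+\sum_{a<b}\frac{p_ap_b\,\pi_0(a)\pi_0(b)}{V_0(1-V_0)}(Q_a-Q_b)(e_a-e_b).$$
Each term moves mass to the better action of its pair. It is nonzero when $Q_a,Q_b$ are positive and distinct. $\square$

### B.3 Proof of Theorem 3.3

Write $L=\ln(16K)$, $\tau_a=\tau_a(w_a)$, $\ell_a=\ell(w_a)$ and $g_a=1/(\nu_a\theta_a)$. For $y\in(0,1]$, direct computation gives
$$2\le\ell(y)\le L,\qquad y\ell(y)\le3,\qquad0\le y\tau_a'(y)\le\frac{\tau_a(y)}{2\ell(y)}.\tag{5}$$
Since $\nu_a\tau_a\ge16$ and $\nu_a\tau_a^2\ge256/\ell_a$, we also have
$$g_a\le\tfrac1{16},\qquad\nu_ag_a^2\le\ell_a/256,\qquad g_a\le\tau_a\ell_a/256.\tag{6}$$

**Step 1: the update is valid.** By (5), $(y\tau_a(y))'\le\frac54\tau_a(y)$. Hence $\sum_aw_a\tau_a\le\frac54Z$ and $\sum_aw_a\theta_a\le\frac32Z$. Cauchy–Schwarz gives $H\ge2M^2/(3Z)$, and so $\theta_aH\ge M/6$ for every active $a$.

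Write one step as $w_a\leftarrow w_a(1+\xi_a)$. On a success of $I$,
$$0\le\xi_I\le g_I,\qquad0\le-\xi_a=\frac{g_Iw_I}{\theta_aH}\le\frac{6g_Iw_I}M\quad(a\ne I\text{ active}).\tag{7}$$
Thus $|\xi_a|\le1/2$. Also $\sum_aw_a\xi_a=0$, so $w$ remains a policy.

**Step 2: safety.** Given the positions of the $m\ge1$ successes, both $x$ and the fallback output have mean $p$. It remains to show that each step increases the mass of $\mathcal U=\{a:Q_a>\eta\}$ in conditional expectation, or leaves it unchanged.

Condition on $m$, the first half, the second-half actions, and all previous steps. The unread outcomes are then independent Bernoulli variables conditioned on their sum. Let $\tilde Q_a$ be the conditional success probability of the next outcome of $a$. For $a\ne b$, comparing the outcome patterns $(1,0)$ and $(0,1)$ shows that $\tilde Q_a-\tilde Q_b$ is a nonnegative multiple of
$$Q_a(1-Q_b)-Q_b(1-Q_a)=Q_a-Q_b.$$
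By (3), the expected change of $w(\mathcal U)$ is
$$\frac1{TH}\sum_{a\in\mathcal U,\ b\notin\mathcal U}h_ah_b(\tilde Q_a-\tilde Q_b)\ge0.$$

**Step 3: a potential.** Let $*$ be an optimal action with $\pi_0(*)\ge1/C$. In Steps 3 and 4 we condition on $(S,N)$, with $S_*,N_*\ge1$, but not on $m$. Then $\tilde Q=Q$, and Step 2 shows that $V_w$ is a submartingale. Define
$$U=w_*^{-1/4},\qquad G=\int_{w_*}^1\tau_*(y)y^{-5/4}dy,\qquad\Psi=ZU+MG,$$
$$r=\sum_{a\text{ active}}w_a(Q_*-Q_a),\qquad\kappa=\sqrt{L/N_*}.$$
Let $\mathrm d$ denote the change in one step with the active set held fixed.

**Lemma B.1.** *There is an absolute constant $c_0$ such that, whenever $*$ is active and $M\ge1/2$, conditionally on the past,*
$$T\,\mathbb E[\mathrm dU]\le(L/256+2)U,\qquad T\,\mathbb E[\mathrm d\Psi]\le-r+c_0(\Psi+\kappa U).$$

*Proof.* Let $\mu=\sum_ah_aQ_a/H$. By (3) and (5)–(7),
$$T\,\mathbb E\xi_a=\frac{Q_a-\mu}{\theta_a},\qquad T\,\mathbb E\xi_a^2\le\nu_ag_a^2+144\sum_I\nu_Ig_I^2w_I^2\le\nu_ag_a^2+2.\tag{8}$$
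The first claim follows from $Q_*\ge\mu$ and the bound $(1+\xi)^{-1/4}\le1-\xi/4+\xi^2$ for $|\xi|\le1/2$.

Between $w_a$ and $w_a(1+\xi_a)$, the quantities $y$, $\ell(y)$ and $\tau_a(y)$ vary by bounded factors. Taylor's theorem, (5) and $\sum_aw_a\xi_a=0$ give
$$\mathrm dZ=\sum_a\theta_aw_a\xi_a+R,\qquad0\le R\lesssim\sum_a\frac{w_a\tau_a\xi_a^2}{\ell_a},$$
$$\mathrm dU=-\tfrac14U\xi_*+O(U\xi_*^2),\qquad\mathrm dG=-\tau_*U\xi_*+O(\tau_*U\xi_*^2).$$
Since $Z/4+M\tau_*=M\theta_*$, we obtain
$$\mathrm d\Psi=U\Big(\sum_a\theta_aw_a\xi_a-M\theta_*\xi_*\Big)+UR+O(UM\theta_*\xi_*^2)+\mathrm dZ\,\mathrm dU.$$
We bound $T$ times the expectation of each term, using $g_*+\tau_*\lesssim\kappa$.

- In the first term $\mu$ cancels by (8), leaving $-Ur\le-r$.
- The second contributes $O(UZ)$, because $T\,\mathbb E\xi_a^2\lesssim\ell_a$.
- The third contributes $O(U(Z+\kappa))$, because $M\theta_*(\nu_*g_*^2+2)=Mg_*+2M\tau_*+Z/2$.

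For the last term, a success of $I$ gives
$$\mathrm dZ-R=\frac{w_I-Mh_I/H}{\nu_I}\in\Big[-\frac1{\nu_I},\frac{w_I}{\nu_I}\Big].$$
If $I=*$, then $-Ug_*\le\mathrm dU\le0$, so $\mathrm dZ\,\mathrm dU\le Ug_*/\nu_*$. This contributes at most $Ug_*$. If $I\ne*$, then $0\le\mathrm dU\lesssim Ug_Iw_I$, so $\mathrm dZ\,\mathrm dU\lesssim Ug_Iw_I^2/\nu_I+UR$. These actions contribute $O(UZ)$ in total, because $g_Iw_I^2\le w_I\tau_I$ by (5) and (6). Finally, $UZ\le\Psi$. $\square$

**Step 4: summing over steps.** Let $\sigma$ be the first time at which $*$ is inactive or $M<1/2$. Set $U_t=\Psi_t=r_t=0$ for $t\ge\sigma$. Deactivating any other action lowers $Z$ and $M$, and hence $\Psi$. So Lemma B.1 applies to these sequences at all times.

Its first inequality gives $\mathbb EU_t\le e^{L/256+2}U_0\lesssim K^{1/8}U_0$. Multiply its second inequality by $(1+c_0/T)^{-t-1}\ge e^{-c_0}$ and sum over $t<T$. Since $G_0\lesssim\kappa U_0$, this gives
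$$\frac1T\sum_{t<T}\mathbb Er_t\lesssim U_0\big(Z_0+K^{1/8}\kappa\big).$$

An action with $N_a\ge1$ runs out of outcomes with probability at most
$$\binom T{N_a}(\nu_a/T)^{N_a}\le(e/12)^{N_a}\le4^{-N_a}.$$
Its weight grows only on its own successes, so it never exceeds $x_a2^{N_a}$. The final inactive weight $W$ therefore satisfies $\mathbb EW\le\sum_ax_a2^{-N_a}$. By Markov's inequality, $\mathbb P(\sigma<T)\le2\mathbb EW+4^{-N_*}$.

The regret at time $t<T$ is at most $r_t+W+\mathbf 1\{\sigma<T\}$, and its expectation is nonincreasing in $t$. Hence
$$\mathbb E[Q_*-V_{\hat\pi}\mid S,N]\lesssim U_0Z_0+\sum_ax_a2^{-N_a}+K^{1/8}\kappa U_0.$$
Put $Y_a=S_a/(S_*(N_a+1))$. We have $1\le U_0\le x_*^{-1/2}\le x_*^{-1}$ and $Z_0\le\sum_{a\text{ active}}x_a\tau_a(x_a)$. Cauchy–Schwarz with weights $x_a$ now yields
$$\mathbb E[Q_*-V_{\hat\pi}\mid S,N]\lesssim\sum_aY_a+\Big(\sum_a\frac{Y_a}{\ell(x_a)}\Big)^{1/2}+K^{1/8}\kappa U_0.\tag{9}$$

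**Step 5: averaging over the counts.** The regret is at most $Q_*$, so assume $Q_*\ge CK/n$. Let $s_a=\mathbb ES_a$, so that $s_*\ge K/2$. Actions with $s_a=0$ have $Y_a=0$ and are omitted. Let
$$\mathcal E=\{S_*\ge s_*/2,\ N_*\ge T\pi_0(*)/2\}.$$
By Chebyshev's inequality, the complement contributes $Q_*\mathbb P(\mathcal E^c)\lesssim C/n$ to the regret.

The two halves are independent, and $\mathbb E[1/(N_a+1)]\le2/(n\pi_0(a))$. Whenever $S_*\ge s_*/2$, therefore,
$$\mathbb E[Y_a\mid S]\le\frac{4S_a}{ns_*\pi_0(a)}\le\frac{4C}n\cdot\frac{S_a}{s_a}.\tag{10}$$
So the first term of (9) contributes at most $4CK/n$.

Call $a$ *heavy* if $x_a>K^{-1/2}$. All other actions have $\ell(x_a)\ge\frac12\ln K$. There are at most $\sqrt K$ heavy actions, and on $\mathcal E$ each has $S_a\ge\sqrt K/4$. Separating the cases $S_a\le2s_a$ and $S_a>2s_a$, each satisfies
$$\frac{S_a}{s_a}\le2+\frac{16(S_a-s_a)^2}{s_a\sqrt K}.$$
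Since $\operatorname{Var}S_a\le s_a$, (10) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_a\frac{Y_a}{\ell(x_a)}\Big]\le\frac{4C}n\Big(\frac{2K}{\ln K}+18\sqrt K\Big)\lesssim\frac{CK}{n\ln K}.$$
Jensen's inequality then bounds the second term of (9) as required.

For the third term, $\kappa\lesssim\sqrt{CL/n}$ on $\mathcal E$, and $\mathbb E[\mathbf 1_{\mathcal E}U_0]\le(2\sum_as_a/s_*)^{1/4}\le(2C)^{1/4}$. It contributes $O(K^{1/8}C^{1/4}\sqrt{CL/n})$, which is $O(\sqrt{CK/(n\ln K)})$ when $C\le K$. $\square$

### B.4 Proof of Theorem 3.4

Every bandit below consists of:

- an action $*$ with base probability $1/C$ and quality $1/2$;
- a set $\mathcal B$ of $J=K-2$ rare actions, of total base probability at most $1/C$;
- a null action of quality $0$, which takes the remaining probability, at least $1/3$.

In each case $V_0\le1/C$. Since $n\ge C$, we have $\mathbb P(m\ge1)\ge1-e^{-1/2}>1/3$.

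If the rule is safe and $b$ is the unique optimal action, then
$$\mathbb E\hat\pi_b\ge p_b/3\ge C\pi_0(b)Q_b/3.\tag{11}$$
The same holds if $b$ ties for optimality at quality $1/2$: raise $Q_b$ slightly and take a limit.

If the rule is value-safe, then $V_{\hat\pi}-\frac12\le\frac12\hat\pi(\mathcal B)$ gives
$$\mathbb E\hat\pi(\mathcal B)\ge2\,\mathbb P(m\ge1)\,(V_p-\tfrac12).\tag{12}$$

*Item 1.* Put $\beta=1/(CJ)$, $\alpha=\ln(6J)>1$ and $\Delta=\frac14\min\{1/\alpha,(n\beta\alpha)^{-1/2}\}$. Under $P$, each rare action has probability $\beta$ and quality $\frac12-\Delta$. Obtain $P_b$ by raising $Q_b$ to $\frac12$. The base policy is unchanged, and (11) gives $\mathbb E_{P_b}\hat\pi_b\ge e^{-\alpha}$.

Let $\Lambda=dP_b/dP$ on the sample. The second derivative of $(1+y)^{-\alpha}$ is at most $16\alpha^2$ for $|y|\le1/(2\alpha)$, so
$$\mathbb E_P\Lambda^{\alpha+1}=\Big(1+\beta\Big[\frac{(1-2\Delta)^{-\alpha}+(1+2\Delta)^{-\alpha}}2-1\Big]\Big)^n\le e^{32n\beta\alpha^2\Delta^2}\le e^{2\alpha}.$$
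By Hölder's inequality and $\hat\pi_b\le1$,
$$e^{-\alpha}\le(\mathbb E_P\hat\pi_b)^{\alpha/(\alpha+1)}e^{2\alpha/(\alpha+1)}.$$
Thus $\mathbb E_P\hat\pi_b\ge e^{-3}/(6J)$ for every $b\in\mathcal B$, and the regret under $P$ is at least $e^{-3}\Delta/6$.

*Item 2.* Under $P$, each rare action has probability $\beta=\min\{1/n,1/(CJ)\}$ and quality $1/4$. Obtain $P_b$ by reassigning the failures of $b$ to the null action. Then $b$ has probability $\beta/4$ and quality $1$, so $\mathbb E_{P_b}\hat\pi_b\ge C\beta/12$ by (11).

The rule is reference-free and $dP_b/dP\le(1+3\beta)^n\le e^3$. Hence $\mathbb E_P\hat\pi_b\ge e^{-3}C\beta/12$, and the regret under $P$ is at least $e^{-3}CJ\beta/48$.

*Item 3.* Let $\bar y=\frac14\min\{1/n,1/(CJ)\}$, $y_0=\bar y/(10d^2)$ and $z=y_0/3$. Since $Cz\ge1/(120d^2nK)$, we can choose the integer $d=O(\ln(nK))$ so that $2^{1-d}\le Cz/10$.

Markov's polynomial inequality states that $\|f'\|_{[0,\bar y]}\le2d^2\|f\|_{[0,\bar y]}/\bar y$ in the supremum norm whenever $\deg f\le d$. It implies $|f(0)|\le\frac54\|f\|_{[y_0,\bar y]}$. By the Hahn–Banach and Riesz theorems, evaluation at $0$ on these polynomials is represented by a signed measure $\zeta_+-\zeta_-$ on $[y_0,\bar y]$, of total mass $1$ and total variation at most $5/4$. So $\|\zeta_+\|\le9/8$. The probability measures
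$$\omega=\zeta_+/\|\zeta_+\|,\qquad\omega'=(e_0+\zeta_-)/\|\zeta_+\|$$
have equal moments up to degree $d$, and $\omega'(\{0\})\ge8/9$.

For $y\in[0,\bar y]^J$, let a rollout be a success of $b\in\mathcal B$ with probability $z$ and a failure of $b$ with probability $y_b$. Put $\phi(y)=\mathbb E_y\hat\pi(\mathcal B)$. Neither $\mathbb P(m\ge1)$ nor $p(\mathcal B)\ge CJz$ depends on $y$. If the $y_b$ are independent draws from $\omega'$, the mean of $V_p-\frac12$ is at least $(\frac89-\frac12)p(\mathcal B)$. By (12), the mean of $\phi$ is at least $CJz/5$.

The law of one rollout is affine in $y_b$, with a slope of $\ell^1$ norm $2$. As the rule is reference-free, $\phi$ is a polynomial in $y_b$ whose $j$th coefficient is at most $(2n)^j$ in absolute value. Its terms of degree above $d$ total at most $2^{-d}$. Replacing $\omega'$ by $\omega$ one coordinate at a time therefore changes the mean of $\phi$ by at most $J2^{1-d}\le CJz/10$.

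Hence $\phi(y)\ge CJz/10$ for some $y\in[y_0,\bar y]^J$. There every rare action has quality at most $1/4$, so the regret is at least $CJz/40$.

*Item 4.* Give each rare action probability $\beta=\min\{1/(2CJ),C/(12n^2)\}$. Under $P$, all have quality $1/4$. Under the mixture $P'$, their qualities are independent $\mathrm{Bernoulli}(1/4)$ variables. The base policy is the same throughout.

Each bandit in the mixture has $V_p-\frac12=\frac12p(\mathcal B)\ge\frac12C\beta\sum_{b\in\mathcal B}Q_b$. So (12) gives $\mathbb E_{P'}\hat\pi(\mathcal B)\ge CJ\beta/12$.

The laws $P$ and $P'$ agree on samples in which no rare action repeats. A repeat has probability at most $Jn^2\beta^2/2\le CJ\beta/24$. Hence $\mathbb E_P\hat\pi(\mathcal B)\ge CJ\beta/24$, and the regret under $P$ is at least $CJ\beta/96$. $\square$
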